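# THE COMPLEXITY OF FOOLING A LIKELIHOOD TEST

Claude

*Autonomous unpublished manuscript*

Every finite test that passes a truthful forecaster can also be passed by an ignorant one. Fortnow and Vohra showed that passing can be computationally hard when nature writes out factorizations or interactive proofs. We obtain hardness for standard tests applied to independent observations from a linear regression, assuming that lattice problems are hard in the worst case. Suppose the regression has $d$ normal covariates, one omitted dummy variable, and polynomially small noise of standard deviation at most $d^{-1/2-\gamma}$. Then a Bayes factor test passes every true theory, yet rejects each efficient ignorant forecaster for all coefficient vectors outside a set of negligible Gaussian measure. When the omitted variable is an integer of polynomially large variance, and the lattice assumption extends to quantum circuits, a penalized likelihood test also rejects efficient forecasters who hold inside information. That information may be of any kind, and nearly as long as a description of the coefficients. Finally, we show without any hardness assumption that, in binary models whose hidden variables can be recovered efficiently in hindsight, fooling the likelihood test, fooling all tests, and sampling the posterior are computationally equivalent.

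KEYWORDS: Forecast testing, likelihood ratio, bounded rationality, lattices.

## 1. INTRODUCTION

IMAGINE A CLIENT who pays a consultant for daily probability forecasts of sales. When the contract ends, she fits a regression to the accumulated data. She compares the likelihood of the fitted model with the likelihood of the forecasts, charging the model the usual penalty for having been chosen in hindsight. If the model still wins by a wide margin, she concludes that the consultant did not know the process. Can a consultant who does not know the coefficients survive this review?

The literature on testing experts says that he can. Foster and Vohra (1998) showed that calibration requires no knowledge of nature. Sandroni (2003) extended this to every finite test that is unlikely to reject the truth. For the client's test the recipe is familiar: put a prior on the coefficients and forecast by Bayes' rule.

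Several escapes have been proposed. Dekel and Feinberg (2006) used infinitely many observations and access to the forecaster's entire theory. Al-Najjar, Sandroni, Smorodinsky, and Weinstein (2010) and Pomatto (2021) restricted the theories that the test must protect. Pomatto's optimal tests are likelihood ratio tests, but they require the forecaster to beat a Bayesian observer, and so may reject true theories outside the protected class. Hu and Shmaya (2013) constructed a computable test, with no bound on its duration, that no computable strategy manipulates.

Fortnow and Vohra (2009) kept the test finite and protected every true theory, but limited the forecaster's running time. They built tests that an ignorant forecaster can pass only by factoring integers or solving PSPACE-hard problems. Chung, Lui, and Pass (2013) gave a general cryptographic treatment, with positive and negative results depending on how completeness and soundness are defined.

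In Fortnow and Vohra's constructions, nature poses a puzzle and then prints the answer, and the test is designed around that puzzle. This leaves our client's question open, since neither her data nor her test resemble theirs. Their paper closes by asking about simpler classes of distributions.

### 1.1. *Ordinary Tests and Ordinary Data*

We show that the client's own test can be hard to fool. All our tests pass the truth for every distribution of nature, whether or not it belongs to the fitted model. There are three results.

Theorem 1 identifies the source of hardness. It applies to binary models whose hidden variables can be recovered efficiently from the complete data. An efficient forecaster can pass the likelihood test if and only if an efficient forecaster can pass all tests. Both hold if and only if the posterior can be sampled efficiently at every intermediate date. The tester's advantage is that she needs to do inference only at the end.

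Theorem 2 shows that this advantage is real in a textbook model:
$$y_t=\langle\theta,x_t\rangle+b_t+\sigma z_t .$$
Here $x_t\in\mathbb R^d$ and $z_t$ are standard normal and $b_t=\pm1$ is an unobserved fair coin. The observations are thus i.i.d. draws from a mixture of two normal distributions. The informed expert computes one inner product per period. The tester runs least squares and evaluates a normal density. Suppose that lattice problems are hard in the worst case, that $\sigma\le d^{-1/2-\gamma}$ is polynomially small, and that there are at least $d\log^2d$ periods. Then every efficient ignorant forecaster is rejected with overwhelming probability, for all $\theta$ outside a set of negligible Gaussian measure.

Theorem 3 concerns forecasters who know something. We replace $b_t$ by an integer variable with standard deviation about $d^C$, allow any constant $\sigma$, and draw the coefficients on the same scale $d^C$. The forecaster is told an arbitrary function of $\theta$. Under the quantum version of the lattice assumption, no message of $(C-2)d\log_2d$ bits lets an efficient forecaster pass, whereas $(C+3)d\log_2d$ bits, spent on listing the coefficients, do. For large $C$, an efficient forecaster therefore needs almost as much information as the expert has. An unbounded forecaster needs none.

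The proofs borrow from several sources. Lin et al. (2021) showed that scoring a whole sequence can be easier than predicting it term by term. Ghio, Dandi, Krzakala, and Zdeborová (2024) argued, by methods of statistical physics, that sequential samplers can be obstructed by a hard inference problem at an intermediate stage. The last step of Theorem 2 embeds a lattice problem in a normal matrix in the manner of Vafa and Vaikuntanathan (2025). Theorem 3 adapts the leakage argument of Goldwasser, Kalai, Peikert, and Vaikuntanathan (2010) to the continuous setting of Bruna, Regev, Song, and Tang (2021) and Gupte, Vafa, and Vaikuntanathan (2022). Diakonikolas, Gao, Kane, Lafferty, and Pensia (2025) used discrete normal regression errors to prove statistical query lower bounds for estimation.

Section 2 fixes notation and states the results we cite. Sections 3, 4, and 5 prove the three theorems in turn.

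## 2. DEFINITIONS

There are $n$ periods. In period $t$, nature shows a covariate $x_t$, the forecaster announces a density $f_t$, and nature reveals an outcome $y_t$. In Section 3 outcomes are binary and there are no covariates. Elsewhere outcomes are real. Write $s^t=(x_1,y_1,\dots,x_t,y_t)$ and $s=s^n$.

A forecaster may randomize. Once his coins are fixed, $f_t$ is a function of $(s^{t-1},x_t)$, and his *likelihood* is
$$F(s^t)=\prod_{i\le t}f_i(y_i).$$
A *test* maps the data and forecasts to PASS or FAIL. It has *level* $\varepsilon$ if, under every law of nature with conditional densities, the forecaster who announces those densities fails with probability at most $\varepsilon$.

All quantities depend on a size parameter $d$, and $n$ is polynomially bounded in $d$. Statements are for sufficiently large $d$. A quantity is *negligible* if it is $d^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

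*Efficient* means computable by randomized circuits of polynomial size. A forecaster is efficient if, given his coins and the history, $f_t$ can be evaluated and sampled efficiently. Two distributions are *indistinguishable* if every efficient algorithm accepts them with negligibly different probabilities. As is customary in lattice reductions, real numbers are carried to polynomially many digits and we suppress the rounding.

### 2.1. *Normal Distributions*

Let $\phi_h$ be the $N(0,h^2)$ density. We use three standard facts.

**(N1)** If $a\ge b$, the singular values of an $a\times b$ standard normal matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek (2001)).

**(N2)** Let $e$ have independent coordinates with $Ee^{\lambda e_i}\le e^{\lambda^2v^2/2}$ for all $\lambda$, and let $\Pi$ be an orthogonal projection of rank $k$. For fixed $a>0$,
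$$\Pr\big(|\Pi e|^2>(1+a)kv^2\big)\le e^{-\Omega(k)}.$$
Indeed, for standard normal $g$ and $\lambda\geq0$ we have $Ee^{\lambda|\Pi e|^2/v^2}=Ee^{\sqrt{2\lambda}\langle\Pi g,e\rangle/v}\le Ee^{\lambda|\Pi g|^2}$, so the chi-square tail bound applies.

**(N3)** By Poisson summation,
$$W_h(u):=\sum_{k\in\mathbb Z}\phi_h(u+k)=\sum_{j\in\mathbb Z}e^{-2\pi^2h^2j^2}\cos(2\pi ju).$$
Hence $W_h$ is largest at $0$, and $\sup|W_h-1|$ is negligible when $h\ge\log d$.

To *round $c$ to $u+\mathbb Z$ with width $h$* is to choose $y\in u+\mathbb Z$ with probability $\phi_h(y-c)/W_h(u-c)$. If $u$ is uniform on $[0,1)$, then $y-c$ has density $\phi_h/W_h$. For $h\ge\log d$ this is negligibly far from $N(0,h^2)$.

### 2.2. *Lattices*

The *shortest independent vectors problem* presents a basis of a lattice in $\mathbb R^\ell$. It asks for $\ell$ linearly independent lattice vectors whose maximum length is within a given factor of the least possible.

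ASSUMPTION L: *No family of polynomial-size circuits solves this problem within a polynomial factor, on all inputs, for infinitely many $\ell$.*

ASSUMPTION QL: *The same holds for quantum circuits.*

These are the usual worst-case assumptions of lattice cryptography. We use them only through two published consequences. In both, $M$ and the prime $q$ are polynomially bounded in $\ell$.

FACT 1 (Ajtai (1996), Micciancio and Regev (2007), Gentry, Peikert, and Vaikuntanathan (2008)): *Under Assumption L, an efficient algorithm given a uniform $A\in\mathbb Z_q^{\ell\times M}$ has negligible probability of finding a nonzero $v\in\mathbb Z^M$ with $Av\equiv0\pmod q$ and $|v|\le q/\ell$.*

FACT 2 (Regev (2009), Peikert, Regev, and Stephens-Davidowitz (2017)): *Let $\sqrt\ell/q\le\alpha<1/3$. Let $B\in\mathbb Z_q^{M\times\ell}$, $c\in\mathbb Z_q^\ell$, and $U\in[0,1)^M$ be uniform, and let $g$ be standard normal, all independent. Under Assumption QL, $(B,\ Bc/q+\alpha g \bmod 1)$ is indistinguishable from $(B,U)$.*

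## 3. FORECASTS THAT SAMPLE THE POSTERIOR

Fix a date $m\le n$. A *benchmark* is an efficiently computable function $L(s)\ge0$ such that $L(s)\le Q(s^m)$ for all $s$, where $Q$ is the likelihood of some deterministic forecaster. We do not require $Q$ to be efficient. The *likelihood test* with parameter $\varepsilon\in(0,1)$ declares FAIL exactly when
$$F(s^m)<\varepsilon L(s).$$
Typically $L$ is the likelihood of a fitted model multiplied by a penalty, and $Q$ is the corresponding Bayesian mixture. The following lemma is classical.

LEMMA 1: *The likelihood test has level $\varepsilon$. The forecaster $Q$ passes it on every sequence.*

PROOF: If $F$ is the truth, integrating out one period at a time gives $E[Q(s^m)/F(s^m)]\le1$. Failure implies that this ratio exceeds $1/\varepsilon$, so Markov's inequality gives the first claim. The second follows from $Q\ge L$. *Q.E.D.*

For the rest of this section, $s\in\{0,1\}^n$ and $m=n$. A *model* draws a hidden string $\lambda$ of polynomial length from a prior $\pi$, and then draws $s$ from a law $P_\lambda$. We assume that $\pi(\lambda)$ and the conditional probabilities $P_\lambda(1\mid s^t)$ are efficiently computable. Let $\bar P$ be the marginal law of $s$.

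The model is *identified in hindsight* if some efficient deterministic estimator satisfies $\hat\lambda(s)=\lambda$ w.o.p. Its benchmark is
$$L(s)=\pi(\hat\lambda(s))\,P_{\hat\lambda(s)}(s)\le\bar P(s).$$
For every set $E$ of sequences,
$$\sum_{s\in E}L(s)=\Pr\big(s\in E,\ \hat\lambda(s)=\lambda\big).\tag{1}$$

THEOREM 1: *For a model identified in hindsight, the following are equivalent. Probabilities of passing are under $\bar P$ and the forecaster's coins.*

(a) *For every polynomial $p$, some efficient forecaster passes every test, of any level $\varepsilon$ and any complexity, with probability at least $1-\varepsilon-1/p$.*

(b) *For every polynomial $p$, there is a polynomial $p'$ such that some efficient forecaster passes the likelihood test of level $1/p'$ with probability at least $1-1/p$.*

(c) *For every polynomial $p$, some efficient algorithm maps $s^t$ to a string $\lambda'$ so that, for every $t\le n$, the laws of $(s^t,\lambda')$ and $(s^t,\lambda)$ are within total variation distance $1/p$.*

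PROOF: Lemma 1 shows that (a) implies (b).

Assume (b), and put $\delta=1/p$ and $\varepsilon=1/p'$. The sampler first draws and fixes the forecaster's coins. Let $\mu(s)=L(s)$ if the forecaster passes on $s$, and $\mu(s)=0$ otherwise. Then $\mu\le F/\varepsilon$. By (1), the total mass $|\mu|$ has expectation at least $1-2\delta$ over the coins.

Given a history $u=s^t$, the sampler completes it to a sequence $s$ by drawing each remaining outcome from the forecast. It accepts $s$ with probability $\varepsilon\mu(s)/F(s)$. It makes $\lceil\log(1/\delta)/(\varepsilon\delta)\rceil$ attempts and outputs $\hat\lambda(s)$ for the first accepted $s$. If $F(u)=0$ or nothing is accepted, the output is arbitrary.

Let $\mu(u)$ be the mass of the completions of $u$, and let $\mu(u,\lambda)$ be the mass of those with $\hat\lambda(s)=\lambda$. Call $u$ *good* if $\mu(u)>\delta F(u)$. The other histories of length $t$ carry $\mu$-mass at most $\delta$.

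At a good $u$, each attempt succeeds with probability $\varepsilon\mu(u)/F(u)>\varepsilon\delta$. So with probability at least $1-\delta$ some sequence is accepted, and its law is $\mu(s)/\mu(u)$. Since $\bar P(u)\ge\mu(u)$, the sampler's joint law gives $(u,\lambda)$ probability at least $(1-\delta)\mu(u,\lambda)$. By (1), the true law gives it at least $\mu(u,\lambda)$. The two laws therefore share mass at least $(1-\delta)(|\mu|-\delta)$. Averaging over the coins, their distance is at most $4\delta$. As $p$ was arbitrary, (c) follows.

Now assume (c) with error $\delta$. At each history $u$, the forecaster runs the sampler $\lceil\delta^{-2}\rceil$ times, using a separate block of coins for each date. He announces the average of the numbers $P_{\lambda'}(1\mid u)$, assigning $1/2$ to any that is undefined. Because $\bar P(1\mid u)=E[P_\lambda(1\mid u)\mid u]$, his expected absolute error under $\bar P$ is at most $2\delta$ at each date.

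For fixed coins, his forecasts are the conditional probabilities of the law $F$. Coupling $F$ and $\bar P$ one period at a time shows that their expected distance is at most $2n\delta$. A test of level $\varepsilon$ fails him with probability at most $\varepsilon$ under $F$, and hence with probability at most $\varepsilon+2n\delta$ under $\bar P$. Taking $\delta=1/(2np)$ gives (a). *Q.E.D.*

The theorem suggests where to look for hard tests: in models where inference is easy at the end of the sample and hard somewhere in the middle.

## 4. FORECASTS THAT FIND SHORT VECTORS

Nature draws $\theta\sim N(0,I_d)$ once. In each period it independently draws $x_t\sim N(0,I_d)$, a fair sign $b_t$, and $z_t\sim N(0,1)$, and sets
$$y_t=\langle\theta,x_t\rangle+b_t+\sigma z_t.$$
Everyone knows the model and $\sigma$. The expert also knows $\theta$. Let $X_t$ be the matrix of the first $t$ covariates, and $X=X_n$. The test has three steps.

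- Regress $y$ on $X$ by least squares, and let $\hat b_t$ be the sign of the $t$th residual.
- Let $L(s)$ be $2^{-n}$ times the $N(0,XX^\top+\sigma^2I)$ density at $y-\hat b$.
- Declare FAIL if $F(s)<\varepsilon L(s)$.

Call this the *dummy variable test*. Given $X$, the number $L(s)$ is the joint density of the outcomes and the labels $\hat b$. Summing over all $2^n$ labelings gives the likelihood $Q(s)$ of the Bayesian forecaster, so $L$ is a benchmark. Identity (1) holds with $b$ in place of $\lambda$ and an integral in place of the sum. Throughout this section, densities and integrals refer to normal measure on covariates and Lebesgue measure on outcomes.

THEOREM 2: *Fix $\gamma\in(0,1/2)$. Let $\sigma\le d^{-1/2-\gamma}$ and $n\ge d\log^2d$, with $n$, $1/\sigma$, and $1/\varepsilon$ polynomially bounded. The dummy variable test is efficient and has level $\varepsilon$. Under Assumption L, every efficient forecaster who is not told $\theta$ passes it with negligible probability.*

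By Markov's inequality, each such forecaster is rejected w.o.p. for every $\theta$ outside a set of negligible Gaussian measure.

The proof examines a date just after the number of observations overtakes the number of covariates. Put
$$r=\lfloor d^{\gamma/3}\rfloor,\qquad k=d+r.$$
Let $\Pi$ be the projection of $\mathbb R^k$ onto the orthogonal complement of the columns of $X_k$. It has rank $r$ almost surely. Say that $c\in\{-1,1\}^k$ *explains* $s^k$ if
$$|\Pi(y^k-c)|\le2\sigma\sqrt r.$$
Since $\Pi(y^k-b^k)=\sigma\Pi z^k$, the true labels explain $s^k$ w.o.p. We show that a successful forecaster can produce an explanation, and that it will differ from the true one.

LEMMA 2: *Let $1/\delta$ be polynomially bounded. If an efficient forecaster passes with probability at least $3\delta$, then an efficient algorithm given $s^k$ finds an explanation with probability at least $\varepsilon\delta^2$.*

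PROOF: We first check that $\hat b=b$ w.o.p. Let $H$ be the projection onto the columns of $X$. The $t$th residual is
$$b_t+\sigma z_t-\big(H(b+\sigma z)\big)_t.$$
Row $t$ of $H$ has squared norm $x_t^\top(X^\top X)^{-1}x_t$. By (N1) and (N2), this is w.o.p. at most $8d/n\le8/\log^2d$. Given such an $X$, the sub-Gaussian tail bound shows that the residual has the wrong sign with probability $e^{-\Omega(\log^2d)}$. A union bound over $t$ proves the claim.

Fix coins for which the forecaster passes with probability at least $3\delta$. Let $E$ be the set of sequences $s$ such that:

(i) the forecaster passes on $s$;

(ii) the first $k$ entries of $\hat b(s)$ explain $s^k$;

(iii) $\delta F(s^k)\le Q(s^k)$.

Condition (ii) holds w.o.p. The history $s^k$ has density $Q(s^k)$, so (iii) fails with probability at most $\delta$ by Markov's inequality. Thus (1) gives $\int_EL\ge\delta$.

The algorithm extends $s^k$ to a full sequence $s$, drawing fresh normal covariates and drawing each outcome from the forecast. It outputs the first $k$ entries of $\hat b(s)$. On $E$, the simulated sequence has density
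$$Q(s^k)\frac{F(s)}{F(s^k)}\ \ge\ \delta F(s)\ \ge\ \delta\varepsilon L(s).$$
It therefore falls in $E$ with probability at least $\varepsilon\delta^2$, and then (ii) applies. *Q.E.D.*

LEMMA 3: *Any procedure given $s^k$, efficient or not, outputs $b^k$ with negligible probability.*

PROOF: Let $j=\lceil d^{3/4}\rceil$, and tell the procedure the last $j$ coordinates of $\theta$. Its task is then to find $b^k$ from $X'\theta'+b^k+\sigma z^k$, where $X'$ consists of the first $d-j$ columns of $X_k$ and $\theta'$ is standard normal. Since $\sqrt k-\sqrt{d-j}\ge d^{1/4}/2$, (N1) shows that w.o.p. all singular values of $X'$ are at least $d^{1/4}/4$. Fix such covariates.

Put $\Sigma=X'X'^\top+\sigma^2I$. After multiplication by $\Sigma^{-1/2}$, the observation is $\Sigma^{-1/2}b^k$ plus standard normal noise. With $\phi$ denoting the standard normal density in any dimension, the best probability of success is
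$$2^{-k}\int\max_{c\in\{-1,1\}^k}\phi(y-\Sigma^{-1/2}c)\,dy.\tag{2}$$

Split $\mathbb R^k$ into the column space of $X'$ and its complement, which has dimension $j+r$. The two components of $\Sigma^{-1/2}c$ have norms at most $R_1=4\sqrt k\,d^{-1/4}$ and $R_2=\sqrt k/\sigma$. So (2) is at most $2^{-k}I(d-j,R_1)\,I(j+r,R_2)$, where
$$I(a,R)=\int_{\mathbb R^a}\sup_{|c|\le R}\phi(y-c)\,dy.$$

We bound $I$ in two ways. Since $\phi(y-c)\le\phi(y)e^{R|y|}$, Gaussian concentration of $|y|$ gives $I(a,R)\le e^{R\sqrt a+R^2/2}$. Enlarging the ball to a cube gives $I(a,R)\le(1+R)^a$. Apply the first bound to the first factor and the second bound to the second. Then (2) is at most $2^{-k}\exp(O(d^{3/4}\log d))$. *Q.E.D.*

PROOF OF THEOREM 2: Efficiency is clear, and Lemma 1 gives the level. Suppose some efficient forecaster passes with inverse polynomial probability for infinitely many $d$. By Lemmas 2 and 3, an efficient algorithm given $s^k$ then finds, with inverse polynomial probability, an explanation $c\ne b^k$. We use it to contradict Fact 1 with $\ell=r$.

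Choose a prime $q\in[d^2,2d^2]$. We are given a uniform matrix $(A_1\mid A_2)$ over $\mathbb Z_q$, where $A_1$ is $r\times k$ and $A_2$ is $r\times r$. With probability at least $1/2$ the matrix $A_2$ is invertible. In that case $A=A_2^{-1}A_1$ is uniform.

Draw $U$ uniformly from $[0,1)^{r\times k}$. Form a real matrix $N$ by rounding $0$ to $(A_{ij}+U_{ij})/q+\mathbb Z$ with width $\sqrt r$, independently for each entry. Then $qN-U$ is an integer matrix congruent to $A$ modulo $q$. By (N3), $N$ is negligibly far from a matrix of independent $N(0,r)$ entries. Up to negligible error, then, $\|N\|\le2\sqrt{rd}$ and $\ker N$ is a uniformly random $d$-dimensional subspace of $\mathbb R^k$.

Let the columns of $V$ be a uniformly random orthonormal basis of $\ker N$. Let $G$ be an independent $k\times d$ standard normal matrix, and set
$$X_k=V(G^\top G)^{1/2}.$$
The two polar factors of a standard normal matrix are independent, and the orthonormal one is uniform. Hence $X_k$ is negligibly far from standard normal. Moreover, $N=N\Pi$.

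Draw $\theta$, $b^k$, and $z^k$ as nature would, form $s^k$, and run the algorithm. With inverse polynomial probability, $b^k$ and $c$ are distinct explanations and the bound on $\|N\|$ holds. Then $\Delta=(b^k-c)/2$ is a nonzero vector in $\{-1,0,1\}^k$ with $|\Pi\Delta|\le2\sigma\sqrt r$. It follows that
$$|N\Delta|\le4\sigma r\sqrt d\le4rd^{-\gamma}\le4/r^2.$$

The vector $e=(qN-U)\Delta$ is integral and satisfies $A\Delta\equiv e\pmod q$. So $v=(\Delta,-e)$ is a nonzero solution of $(A_1\mid A_2)v\equiv0\pmod q$, and
$$|v|\le\sqrt k+k\sqrt r+4q/r^2\le q/r.$$
Since $d$ is polynomially bounded in $r$, this contradicts Fact 1. *Q.E.D.*

## 5. FORECASTERS WITH INSIDE INFORMATION

A false expert need not be wholly ignorant. He may know some of the coefficients, or the leading digits of all of them, or something less easily described. Say that a forecaster has *$S$ bits of inside information* if, before the first period, he receives $a(\theta)\in\{0,1\}^S$. The function $a$ can be any measurable function. It need not be computable.

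Fix constants $C\ge3$ and $\sigma>0$, and put $w=d^C$. Nature draws $\theta\sim N(0,w^2I_d)$ and sets
$$y_t=\langle\theta,x_t\rangle+K_t+\sigma z_t.$$
Here $x_t$ and $z_t$ are as before. The omitted variables $K_t$ are independent integers with $\Pr(K_t=k)=\phi_w(k)/W_w(0)$. Let $\psi$ be the density of $K_t+\sigma z_t$.

The test estimates $\theta$ from all $n$ periods, and scores the first $m=d^2$ forecasts.

- Let $\hat\theta$ be the least squares estimate, with each coordinate rounded to the nearest multiple of $1/d$.
- Put $\pi(\hat\theta)=\prod_{j\le d}\big(4+4d^2\hat\theta_j^2\big)^{-1}$ and $L(s)=\pi(\hat\theta)\prod_{t\le m}\psi(y_t-\langle\hat\theta,x_t\rangle)$.
- Declare FAIL if $F(s^m)<\varepsilon L(s)$.

Call this the *integer variable test*. Because $\sum_{k\in\mathbb Z}(1+k^2)^{-1}<4$, the weights $\pi$ sum to less than one over the grid. Thus $L$ is a benchmark, with $Q$ the normalized mixture.

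THEOREM 3: *Let $n\ge w^2d^2$ be polynomially bounded and let $2^{-d}\le\varepsilon<1$. The integer variable test is efficient and has level $\varepsilon$. Moreover:*

(i) *Under Assumption QL, every efficient forecaster with at most $(C-2)d\log_2d$ bits of inside information passes with negligible probability.*

(ii) *Some efficient forecaster with at most $(C+3)d\log_2d$ bits of inside information passes with probability at least $1-\varepsilon-o(1)$.*

The first lemma is a version of the result of Goldwasser et al. (2010). We give the proof because we need it for real matrices.

LEMMA 4: *Let $\xi\in\mathbb Z^d$ be random, with $|\xi|\le R$ w.o.p. for some polynomially bounded $R$. Let $J$ be side information from which $\xi$ cannot be guessed with probability above $2^{-d}$. Independently, let $A\in[0,1)^{m\times d}$ and $U\in[0,1)^m$ be uniform, and let $\zeta\in\mathbb R^m$ be standard normal. Under Assumption QL, for every constant $\beta>0$,*
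$$(J,\ A,\ A\xi+\beta\zeta\bmod1)\quad\text{is indistinguishable from}\quad(J,A,U).$$

PROOF: Condition on $|\xi|\le R$. This changes both distributions negligibly and at most doubles the guessing probability. Suppose an efficient algorithm has inverse polynomial advantage $\delta$ for infinitely many $d$. Put
$$\ell=\lfloor\sqrt d\rfloor,\qquad\alpha=\frac{\delta\beta}{\sqrt m\,(R+1)},$$
and choose a polynomially bounded prime $q>\max\{2R,\sqrt\ell/\alpha\}$. We pass from the first distribution to the second in five steps.

1. Replace $A$ by $B\Gamma/q+\alpha G\bmod1$. Here $B\in\mathbb Z_q^{m\times\ell}$ and $\Gamma\in\mathbb Z_q^{\ell\times d}$ are uniform, and $G$ is standard normal. Fact 2 applies one column at a time, with $(\xi,J)$ fixed in the circuit. As $\xi$ is integral, the last component becomes $B\Gamma\xi/q+\alpha G\xi+\beta\zeta\bmod1$.

2. In that component, replace $\alpha G\xi$ by $\alpha g$ for a fresh standard normal $g$. The term $\beta\zeta$ bounds the change in total variation by $\alpha E|G\xi-g|/(2\beta)\le\delta/2$.

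3. Replace $\Gamma\xi$ by an independent uniform $c\in\mathbb Z_q^\ell$. Distinct values of $\xi$ are distinct modulo $q$, so $\xi\mapsto\Gamma\xi$ is a universal hash family. The leftover hash lemma with side information (Dodis, Ostrovsky, Reyzin, and Smith (2008)) bounds the distance by half the square root of the range size times the guessing probability. This is at most $(q^\ell2^{1-d})^{1/2}$, which is negligible.

4. Replace $Bc/q+\alpha g$ by a uniform vector, using Fact 2. The last component is now uniform and independent of the rest.

5. Restore $A$ to uniform, as in step 1.

The total change in acceptance probability is at most $\delta/2$ plus a negligible amount, a contradiction. *Q.E.D.*

Define the *normal model* by replacing each $K_t$ with an $N(0,w^2)$ variable.

LEMMA 5: *Under Assumption QL, if $S\le(C-2)d\log_2d$, the laws of $(a(\theta),s^m)$ in the true model and in the normal model are indistinguishable.*

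PROOF: In this proof, $X$, $y$, and $z$ refer to the first $m$ periods. We use the randomized rounding of Peikert (2010) and a Gaussian decomposition in the spirit of Brakerski and Döttling (2020).

Put $h=w/\sqrt2$, let $g$ be a fresh standard normal vector, and define
$$\tilde y=X\theta+\sigma z+hg,\qquad u=X\theta+\sigma z\bmod1.$$
Obtain $y_t$ by rounding $\tilde y_t$ to $u_t+\mathbb Z$ with width $h$. Given $(X,\theta,z)$, the coordinates of $y-X\theta-\sigma z$ are independent integers. Each equals $k$ with probability $E[\phi_h(k-hg_t)/W_h(hg_t)]$, which is $\phi_w(k)$ up to negligible relative error. So this procedure generates the true model, up to negligible distance.

If instead $u$ is an independent uniform vector, rounding adds essentially $N(0,h^2)$ noise to $\tilde y$. Since $2h^2=w^2$, this generates the normal model. It is therefore enough to show that $u$ is indistinguishable from uniform in the presence of $(a(\theta),X,\tilde y)$.

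By (N1) we may assume $\|X\|\le2d$. Write $e=\sigma z$. Given $(X,\tilde y)$, the pair $(\theta,e)$ is normal, and the quadratic form of its inverse covariance is
$$\frac{|\theta|^2}{w^2}+\frac{|e|^2}{\sigma^2}+\frac{|X\theta+e|^2}{h^2}\ \le\ \frac{|\theta|^2}{\rho^2}+\frac{|e|^2}{\beta^2},\qquad\rho=\frac w{5d},\quad\beta=\frac\sigma2.$$
Its conditional covariance thus dominates $\operatorname{diag}(\rho^2I,\beta^2I)$. We may consequently write
$$\theta=\theta_1+\theta_2,\qquad e=e_1+\beta\zeta,$$
where $\theta_2\sim N(0,\rho^2I)$ and $\zeta\sim N(0,I)$ are independent of each other and of $(X,\tilde y,\theta_1,e_1)$.

Given $X$, the triple $(\theta_1,e_1,\tilde y)$ is centered normal. Its covariance is that of $(\theta,e,\tilde y)$ minus $\operatorname{diag}(\rho^2I,\beta^2I,0)$. In particular, $\theta_1$ is independent of $X$, and $(e_1,\tilde y)$ can be sampled efficiently from $(X,\theta_1)$.

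Write $\theta_2=(\log d)\xi+\eta$ with $\xi\in\mathbb Z^d$ and $\eta\in[0,\log d)^d$, and put $J=(a(\theta),\theta_1,\eta)$. Clearly $|\xi|\le wd$ w.o.p. Given $(\theta_1,\eta)$, the coordinates of $\xi$ are independent. By (N3), each takes any particular value with probability at most $(\log d)/\rho$. Revealing $S$ more bits multiplies the guessing probability by at most $2^S$. So $\xi$ can be guessed from $J$ with probability at most
$$2^S\Big(\frac{\log d}\rho\Big)^d\le\Big(\frac{5\log d}d\Big)^d\le2^{-d}.$$

Lemma 4 now applies. Given a sample $(J,A,Z)$ from either of its distributions, generate $(\log d)X$ by rounding $0$ to $A_{ij}+\mathbb Z$ with width $\log d$. Then $X$ is negligibly far from standard normal. Sample $(e_1,\tilde y)$ and set
$$u=X(\theta_1+\eta)+e_1+Z\bmod1.$$
If $Z=A\xi+\beta\zeta\bmod1$, then $u=X\theta+e\bmod1$. If $Z$ is independent and uniform, so is $u$. *Q.E.D.*

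PROOF OF THEOREM 3: Efficiency is clear, and Lemma 1 gives the level. Put
$$v^2=w^2+\sigma^2,\qquad\mathcal H=\tfrac12+\tfrac12\log(2\pi v^2),\qquad D=\int_0^1W_\sigma\log W_\sigma.$$
The constant $D$ is positive because $W_\sigma$ is a nonuniform density on $[0,1)$.

For (i), we first bound the forecaster's likelihood from above. In the normal model the errors $e_t$ are independent $N(0,v^2)$ variables. Conditional on $\theta$ and the coins, $F(s^m)/\prod_{t\le m}\phi_v(e_t)$ has expectation at most one, so w.o.p. it is at most $e^{Dm/8}$. Chi-square concentration gives $\sum_{t\le m}\log\phi_v(e_t)\le-m\mathcal H+Dm/8$ w.o.p. Hence, w.o.p.,
$$\log F(s^m)\le-m\mathcal H+Dm/4.\tag{3}$$
This event can be checked efficiently from $(a(\theta),s^m)$ by running the forecaster. By Lemma 5, it holds w.o.p. in the true model too.

Next we bound the benchmark from below in the true model, where $e_t=K_t+\sigma z_t$. By (N3),
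$$Ee^{\lambda K_t}=e^{\lambda^2w^2/2}\,\frac{W_w(\lambda w^2)}{W_w(0)}\le e^{\lambda^2w^2/2},$$
so (N2) applies to the errors with parameter $v$. The least squares error is at most the norm of the projection of the errors on the columns of $X_n$, divided by the least singular value of $X_n$. By (N1) and (N2), w.o.p.
$$|\hat\theta-\theta|\le\frac{v\sqrt{2d}}{\sqrt n/2}+\frac1{2\sqrt d}=O(d^{-1/2}).$$
Let $\hat e_t=y_t-\langle\hat\theta,x_t\rangle$. Using $\|X_m\|\le2d$ and (N2) again, w.o.p.
$$\sum_{t\le m}(\hat e_t-e_t)^2=O(d),\qquad\sum_{t\le m}\hat e_t^{\,2}\le(1+D/4)mv^2.\tag{4}$$

Completing the square in $\phi_w(k)\phi_\sigma(e-k)$ and summing over $k$ gives
$$\psi(e)=\phi_v(e)\,\frac{W_{\sigma w/v}(w^2e/v^2)}{W_w(0)}.$$
By (4), the first factor contributes $\sum_{t\le m}\log\phi_v(\hat e_t)\ge-m\mathcal H-Dm/8$. The denominator contributes a negligible amount.

For the numerator, note that $(h,u)\mapsto\log W_h(u)$ is bounded and Lipschitz on $[\sigma/2,\sigma]\times\mathbb R$, and that $\sigma w/v\to\sigma$. By (4) and Cauchy–Schwarz,
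$$\sum_{t\le m}\Big|\frac{w^2}{v^2}\hat e_t-e_t\Big|\le\sum_{t\le m}|\hat e_t-e_t|+\frac{\sigma^2}{v^2}\sum_{t\le m}|\hat e_t|=o(m).$$
Since $e_t\equiv\sigma z_t\pmod1$, the numerator contributes at least $\sum_{t\le m}\log W_\sigma(\sigma z_t)-o(m)$. These summands are independent and bounded, with mean $D$. By Hoeffding's inequality, their sum is w.o.p. at least $7Dm/8$.

Finally, $|\hat\theta|$ is polynomially bounded w.o.p., so $\log(\varepsilon\pi(\hat\theta))\ge-O(d\log d)=-o(m)$. Collecting terms, w.o.p.
$$\log(\varepsilon L(s))\ge-m\mathcal H+3Dm/4-o(m).$$
Together with (3), this shows that the forecaster fails.

For (ii), let $\tilde\theta$ be $\theta$ with each coordinate truncated to $[-w\log d,w\log d]$ and rounded to a multiple of $d^{-2}$. It can be written in at most $(C+3)d\log_2d$ bits, and $|\tilde\theta-\theta|\le d^{-3/2}$ w.o.p. The forecaster announces $\psi(y-\langle\tilde\theta,x_t\rangle)$.

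Failure implies $F(s^m)<\varepsilon Q(s^m)$. This event depends only on the first $m$ periods, and by the proof of Lemma 1 it has probability at most $\varepsilon$ when the coefficient vector is $\tilde\theta$. Because of the normal noise, the laws of $s^m$ under $\theta$ and $\tilde\theta$ are within distance $\sqrt m\,|\tilde\theta-\theta|/(2\sigma)=O(d^{-1/2})$. *Q.E.D.*

## 6. CONCLUSION

Computational screening of forecasters does not depend on nature posing puzzles. Under worst-case lattice assumptions, it occurs in the two regression models studied here, for typical coefficients and for tests built on least squares. In the second model it survives large amounts of arbitrary inside information. Theorem 1 gives the general mechanism for binary models identified in hindsight: a forecaster who keeps pace with the fitted model can be used to do Bayesian inference at every earlier date.

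Some hardness assumption is needed at present. The Bayesian forecaster of Section 4 runs in polynomial space and always passes, so an unconditional Theorem 2 would show that PSPACE does not have polynomial-size circuits. Our results are also asymptotic, and we make no claim about the dimension at which they become practical.

Two questions remain. Theorem 2 needs noise that is small relative to the dummy variable, while Theorem 3 needs an omitted variable with a large range. We do not know whether a single dummy variable with constant noise is enough. It would also be useful to close the gap of $5d\log_2d$ bits between the two parts of Theorem 3.
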